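# The Memory Cost of Robustly Learning Gaussian Single-Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A single-index model (SIM) applies a known link function $\sigma$ to the projection of its input onto a hidden unit vector. We study agnostic learning of Gaussian SIMs by algorithms that read the data once and have limited memory. With clean labels, a link of generative exponent $k$ can be learned from $\tilde O(d^{k/2})$ samples by a method that stores a single vector in $\mathbb R^d$. We prove that this is impossible under adversarial label noise. For every link of generative exponent $k\ge3$, reaching error $O(\mathrm{OPT})+\epsilon$ for small constant $\epsilon$ with $\tilde O(d)$ bits of memory takes $\tilde\Theta(d^{k-1})$ samples. The lower bound is unconditional and holds even when $\mathrm{OPT}$ is an arbitrarily small constant. The upper bound comes from a sketched form of tensor unfolding, which uses $\tilde O(S)$ bits and $\tilde O(d^k/S+d/\epsilon)$ samples for every $d\le S\le d^{\lfloor k/2\rfloor}$. When the labels also carry enough random noise, we show that the tradeoff between samples and memory is optimal over this whole range.

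## 1 Introduction

A single-index model (SIM) is a regression model $\mathbf x\mapsto\sigma(\mathbf w\cdot\mathbf x)$ in which the label depends on one direction of a high-dimensional input. Under Gaussian inputs, the cost of finding this direction is governed by an integer $k$ attached to the link $\sigma$. Online SGD uses $\tilde\Theta(d^{k-1})$ samples when $k\ge3$ is the degree of the first nonzero Hermite coefficient of $\sigma$ [BGJ21]. Smoothing the loss reduces this to $\tilde O(d^{k/2})$ [DNGL23]. Transforming the labels first replaces $k$ by the *generative exponent* of $\sigma$ [DPLB24]. The smoothed method makes one pass and stores one vector, so the improvement from $d^{k-1}$ to $d^{k/2}$ costs no extra memory.

These results assume that the model is correct. In the *agnostic* model [Hau92, KSS94] the labels are arbitrary, and the learner competes with the best SIM. Wang, Zarifis, Diakonikolas and Diakonikolas [WZDD24] gave a constant-factor agnostic learner that uses $\tilde O(d^{\lceil k/2\rceil})$ samples, with $k$ the first nonzero Hermite degree. Their key observation is that label noise perturbs the degree-$k$ Chow tensor by at most $\sqrt{\mathrm{OPT}}$ in Frobenius norm, and that tensor unfolding [RM14] tolerates such a perturbation. They also show that smoothing and partial traces do not tolerate it. Their algorithm works with a matrix of $d^k$ entries, and they do not consider memory.

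We study the agnostic problem under a memory constraint. The definition includes a parameter $\lambda$ for additional random label noise. The usual agnostic model is the case $\lambda=1$.

**Problem 1.1 (Robustly Learning Gaussian SIMs in One Pass).** Let $\mathcal D$ be a distribution on $\mathbb R^d\times\mathbb R$ with $\mathbf x$-marginal $\mathcal N(0,\mathbf I)$. Write $\mathcal L(\mathbf w)=\mathbb E_{\mathcal D}[(\sigma(\mathbf w\cdot\mathbf x)-y)^2]$, let $\mathbf w^*$ minimize $\mathcal L$ over unit vectors, and set $\mathrm{OPT}=\mathcal L(\mathbf w^*)$. For a known $\lambda\in(0,1]$, the learner receives, one at a time, $n$ independent examples from
$$\mathcal D^\lambda=\lambda\,\mathcal D+(1-\lambda)\,\mathcal D_{\mathbf x}\otimes\mathcal D_y .$$
It may keep only $S$ bits between examples. With probability at least $2/3$, it must output a unit vector $\widehat{\mathbf w}$ with $\mathcal L(\widehat{\mathbf w})\le C\,\mathrm{OPT}+\epsilon$, where $C$ is independent of $d$.

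Let $\mathrm{he}_j$ be the orthonormal Hermite polynomials, and let $z\sim\mathcal N(0,1)$.

**Assumption 1 (Link Functions).** The link $\sigma$ is absolutely continuous, $\mathrm{Var}[\sigma(z)]=1$, and $\mathbb E[\sigma'(z)^2]<\infty$. Its generative exponent
$$k=\min\{j\ge1:\ \mathbb E[\mathrm{he}_j(z)\mid\sigma(z)]\text{ is not a.s. zero}\}$$
is at least $3$.

Smooth links with any prescribed generative exponent exist [DPLB24].

The failure of smoothing and partial traces concerns two particular methods, and leaves open the following question.

> *Can some agnostic learner match the clean-label guarantee of one pass, nearly linear memory, and about $d^{k/2}$ samples?*

We show that none can, and we determine the correct exponent.

**Theorem 1.2 (Main Result, Informal).** *Suppose Assumption 1 holds, $C$ is a large enough constant, and $\epsilon$ is a small enough constant. For $\lambda=1$ and $\tilde O(d)$ bits of memory, the sample complexity of Problem 1.1 is $\tilde\Theta(d^{k-1})$. More generally:*

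1. *For $d\le S\le d^{\lfloor k/2\rfloor}$, a polynomial-time learner succeeds with $\tilde O(S)$ bits and $\tilde O\big(d^k/(\lambda^2S)\big)$ samples.*
2. *For $\lambda\ge d^{-k}$ and $d\le S\le d^2/(\lambda\,\mathrm{polylog}\,d)$, every learner with $S$ bits needs*
$$n=\tilde\Omega\Big(\frac{d^k}{\lambda^2S}\,\big(1+\lambda S/d\big)^{-(k-2)}\Big).$$

Theorems 2.4 and 3.7 are the precise statements. The lower bound puts no restriction on running time, on the update rule, or on the form of the output hypothesis. Thus the exponent $k-1$ of plain online SGD is the best possible for robust learners with nearly linear memory.

The two bounds match up to logarithms whenever $S\le\min\{d/\lambda,\,d^{\lfloor k/2\rfloor}\}$. For $\lambda=1$ and larger $S$, the lower bound reads $\tilde\Omega((d^2/S)^{k-1})$, and a gap of $(S/d)^{k-2}$ remains open. The endpoint $S=d^{\lfloor k/2\rfloor}$ of the upper bound gives the sample size $d^{\lceil k/2\rceil}$ of [WZDD24] in one pass. Earlier memory lower bounds for problems with one hidden direction [DH24, MST27] give about $d^{k/2}$ samples or fewer at linear memory. Appendix B has a detailed comparison.

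### 1.1 Preliminaries

The notation $\lesssim$ and $O(\cdot)$ hides constants that depend only on $\sigma$ and, in Section 3, on the noise level $\delta$. Logarithms are natural. We write $\pi$ for the uniform measure on $\mathbb S^{d-1}$, and identify a measure on $\mathbb S^{d-1}$ with its density relative to $\pi$.

The Hermite tensors $\mathbf H_j(\mathbf x)$ are symmetric and satisfy $\langle\mathbf H_j(\mathbf x),\mathbf w^{\otimes j}\rangle=\mathrm{he}_j(\mathbf w\cdot\mathbf x)$ for unit $\mathbf w$. Under the Gaussian distribution,
$$\mathbb E\big[\langle\mathbf H_i,\mathbf A\rangle\langle\mathbf H_j,\mathbf A'\rangle\big]=\mathbf 1\{i=j\}\,\langle\mathrm{Sym}\,\mathbf A,\mathrm{Sym}\,\mathbf A'\rangle. \tag{1}$$
We set $l=\lfloor k/2\rfloor$, and write $\mathrm{Mat}(\cdot)$ for the unfolding of a $k$-tensor into a $d^l\times d^{k-l}$ matrix.

**Fact 1.3.** *Let $\nu$ be a probability measure with $\|\nu\|_{L^2(\pi)}\le e^B$, where $B\ge1$. Every homogeneous polynomial $p$ of degree $j$ satisfies $\int|p|\,d\nu\le e\,(2B)^{j/2}\|p\|_{L^2(\pi)}$.*

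*Proof.* Gaussian hypercontractivity gives $\|p\|_q\le q^{j/2}\|p\|_2$ for $q\ge2$. The same bound holds under $\pi$, because the radius of a Gaussian vector is independent of its direction and $L^q$ norms dominate $L^2$ norms. Apply Hölder's inequality with $q=2B$, using $\|\nu\|_{q/(q-1)}\le\|\nu\|_2^{2/q}\le e$. ∎

The next fact is the exponential inequality of [BG99], combined with the log-Sobolev inequality on the sphere [MW82].

**Fact 1.4.** *Let $\bar{\mathbf x}$ be uniform on $\sqrt d\,\mathbb S^{d-1}$, and let $\nabla$ denote the gradient along this sphere. Every Lipschitz $f$ satisfies $\mathbb E\,e^{f-\mathbb Ef}\le\mathbb E\,e^{2\|\nabla f\|^2}$.*

We also use standard properties of spherical harmonics [AH12]. Let $N_j$ be the dimension of the harmonics of degree $j$, so that $N_j=\Theta(d^j)$ for fixed $j$. Let $P_j$ be the Gegenbauer polynomial with $P_j(1)=1$. The polynomials $Q_j(s)=\sqrt{N_j}\,P_j(s/\sqrt d)$ are orthonormal for the law of $\mathbf w\cdot\bar{\mathbf x}$. For fixed $j$, their coefficients converge to those of $\mathrm{he}_j$ as $d\to\infty$.

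**Fact 1.5.** *The degree-$j$ component of $\nu\in L^2(\pi)$ is $\nu_j(\mathbf u)=N_j\int P_j(\mathbf u\cdot\mathbf w)\,d\nu(\mathbf w)$. On $\sqrt d\,\mathbb S^{d-1}$, harmonics of degree $j$ have Laplace eigenvalue $\mu_j=j(j+d-2)/d$. Finally, $P_j(t)=\mathbb E[(t+\mathrm i\sqrt{1-t^2}\,v_1)^j]$ for $\mathbf v$ uniform on $\mathbb S^{d-2}$.*

### 1.2 Technical Overview

**Sketching the Unfolded Tensor.** The algorithm starts from the Frobenius-norm bound of [WZDD24]. A random $S\times S$ sketch of the unfolded Chow tensor shrinks the squared Frobenius norms of the signal and of the noise by the same factor, about $S^2/d^k$. The sketch is therefore as robust as the full matrix. A streaming power method [MCJ13, HP14] finds its top singular vector while storing only $O(S)$ numbers.

**Removing the Traces.** In [WZDD24], label noise defeats the partial trace by adding a misleading term to it. Against all algorithms, we need to remove the information in the traces altogether. Joshi, Koubbi, Misiakiewicz and Srebro [JKMS25] observed that this information is accessed through $\|\mathbf x\|$. Our adversary therefore resamples $\|\mathbf x\|$ before producing the label, which barely changes the label. Afterwards, a posterior holding $B$ bits about $\mathbf w$ predicts the next example with squared advantage only $O((B/d)^k)$.

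**Bounding the Information in Memory.** The method of Raz [Raz17, GRT18] takes a union bound over the $2^S$ states and needs deviation bounds strong enough to pay for it. Here these bounds fail for posteriors concentrated on a spherical cap, and a direct application stops at $S=O(d)$ when $\lambda=1$. We use two steps instead. First, a potential function in Raz's style, built from randomly oriented tests, shows that two memory states together do not reveal a direction correlated with $\mathbf w$. Second, an entropy inequality bounds the growth of the likelihood ratio using only posteriors given two states, which the first step controls. We combine the two by conditioning on the first time interval over which the likelihood ratio becomes large.

## 2 Streaming Algorithm via Sketched Unfolding

Bounded Lipschitz functions are dense in $L^2$ of the law of $\sigma(z)$. We can therefore fix a Lipschitz $T:\mathbb R\to[-1,1]$ such that $c:=\mathbb E[T(\sigma(z))\,\mathrm{he}_k(z)]\ne0$.

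For $m\le N$, an *$m\times N$ sketch* is the following random matrix $\mathbf R$, a variant of those in [AMS99]. Split $[N]$ into $m$ intervals of length at most $h=\lceil N/m\rceil$. Row $i$ has entries $\pm h^{-1/2}$ on the $i$th interval and zeros elsewhere. The signs are four-wise independent, so $O(\log N)$ bits describe $\mathbf R$. We have $\|\mathbf R\|_2\le1$ and $\mathbb E[\mathbf R^\top\mathbf R]=\mathbf I/h$. For unit $\mathbf v$ we also have $\mathbb E\|\mathbf R\mathbf v\|^4\le3/h^2$, so the Paley–Zygmund inequality gives
$$\Pr\big[\|\mathbf R\mathbf v\|^2\ge1/(2h)\big]\ge1/12. \tag{2}$$

**Algorithm 1: Sketched Chow Tensor PCA**

1. Let $S_1=\lfloor S/d\rfloor$. Draw an $S_1\times d^{l-1}$ sketch $\mathbf R_1$ and an independent $S\times d^{k-l}$ sketch $\mathbf R_2$. Define, without storing it,
$$\mathbf A(\mathbf x,y)=T(y)\,(\mathbf I_d\otimes\mathbf R_1)\,\mathrm{Mat}(\mathbf H_k(\mathbf x))\,\mathbf R_2^\top .$$
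2. Draw $\mathbf v_0$ uniformly from $\{\pm S^{-1/2}\}^S$. Fix an odd $I=\Theta(\log d)$ and $m=\Theta(I\,d^k/(\lambda^2S))$.
3. For $i=1,\dots,I$, average $\mathbf A\mathbf v_{i-1}$ (for odd $i$) or $\mathbf A^\top\mathbf v_{i-1}$ (for even $i$) over $m$ fresh examples. Normalize the average to obtain $\mathbf v_i$.
4. Reshape $\mathbf v_I$ into a $d\times S_1$ matrix and return its top left singular vector $\mathbf u$.

**Proposition 2.1 (Initialization).** *There are constants $\delta_0,p_0>0$ such that, if $\mathrm{OPT}\le\delta_0$ and $d\le S\le d^l$, then Algorithm 1 returns $\mathbf u$ with $|\mathbf u\cdot\mathbf w^*|^k\ge0.9$ with probability at least $p_0$.*

**Signal in the Sketched Tensor.** The first lemma is the observation of [WZDD24], applied to transformed labels.

**Lemma 2.2.** *Let $U:\mathbb R\to[-1,1]$ be Lipschitz, let $j\ge1$, and let $c_j(U)=\mathbb E[U(\sigma(z))\,\mathrm{he}_j(z)]$. Then*
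$$\mathbb E_{\mathcal D^\lambda}[U(y)\mathbf H_j(\mathbf x)]=\lambda\big(c_j(U)\,\mathbf w^{*\otimes j}+\mathbf E_j\big),\qquad\|\mathbf E_j\|_F\le\mathrm{Lip}(U)\sqrt{\mathrm{OPT}}.$$

*Proof.* The product component of $\mathcal D^\lambda$ contributes zero. By (1), the identity holds with $\mathbf E_j=\mathbb E_{\mathcal D}[(U(y)-U(\sigma(\mathbf w^*\cdot\mathbf x)))\mathbf H_j(\mathbf x)]$. Pair $\mathbf E_j$ with any tensor of unit norm, and apply Cauchy–Schwarz and (1). ∎

**Lemma 2.3.** *Fix $\alpha\in(0,1/100]$, and let $\delta_0$ be small enough in terms of $\alpha$. If $\mathrm{OPT}\le\delta_0$, then with probability at least $1/288$ over the sketches,*
$$\bar{\mathbf A}:=\mathbb E_{\mathcal D^\lambda}[\mathbf A]=s\,(\mathbf w^*\otimes\mathbf p)\,\mathbf q^\top+\mathbf N,$$
*where $\mathbf p,\mathbf q$ are unit vectors, $s>0$, $s^2\gtrsim\lambda^2S^2/d^k$, and $\|\mathbf N\|_F\le\alpha s$.*

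*Proof.* The interval lengths of the two sketches satisfy $h_1h_2\le8d^k/S^2$. Lemma 2.2 gives the decomposition, with
$$s=\lambda|c|\,\|\mathbf R_1\mathbf w^{*\otimes(l-1)}\|\,\|\mathbf R_2\mathbf w^{*\otimes(k-l)}\|,\qquad\mathbb E\|\mathbf N\|_F^2=\frac{\lambda^2\|\mathbf E_k\|_F^2}{h_1h_2}.$$
By (2), $s^2\ge\lambda^2c^2/(4h_1h_2)$ with probability at least $1/144$. By Markov's inequality, $\|\mathbf N\|_F^2$ exceeds $288$ times its mean with probability at most $1/288$. When the first event holds and the second does not, $\|\mathbf N\|_F^2\lesssim\delta_0s^2$. ∎

**Proof of Proposition 2.1.** Condition on the event of Lemma 2.3. The top singular value of $\bar{\mathbf A}$ is at least $(1-\alpha)s$, and the second is at most $\alpha s$. Let $\mathbf e_i$ be its top left singular vector for odd $i$, and its top right singular vector for even $i$. For odd $i$, the vector $\mathbf e_i$ is within $O(\alpha)$ of $\pm\mathbf w^*\otimes\mathbf p$.

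Let $\mathbf g_i$ be the sampling error of the $i$th average. Since $|T|\le1$ and the sketches are contractions, (1) gives $\mathbb E[(\mathbf g_i\cdot\mathbf e)^2]\le1/m$ for every fixed unit $\mathbf e$. Hence $\mathbb E\|\mathbf g_i\|^2\le S/m$. We take $m$ to be at least a large multiple of $IS/s^2$. Then with probability at least $1/2$, for all $i$,
$$\|\mathbf g_i\|\le\alpha s,\qquad|\mathbf g_i\cdot\mathbf e_i|\le\alpha s/\sqrt{2S}. \tag{3}$$

Let $\vartheta_i$ be the angle between the lines spanned by $\mathbf v_i$ and $\mathbf e_i$. As in (2), $\cos\vartheta_0\ge1/\sqrt{2S}$ with probability at least $1/12$. Suppose that $\cos\vartheta_{i-1}\ge1/\sqrt{2S}$. By (3), the $i$th average has a component of size at least $(1-2\alpha)s\cos\vartheta_{i-1}$ along $\mathbf e_i$, and of size at most $2\alpha s$ orthogonal to it. Therefore
$$\tan\vartheta_i\le\frac{3\alpha}{\cos\vartheta_{i-1}}\le3\alpha+\tfrac12\tan\vartheta_{i-1}.$$
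This preserves the lower bound on the cosine, and gives $\tan\vartheta_I\le7\alpha$. The matrix in Step 4 is thus within $O(\alpha)$ of $\pm\mathbf w^*\mathbf p^\top$ in Frobenius norm. So $\mathbf u$ is within $O(\alpha)$ of $\pm\mathbf w^*$, and it suffices to take $\alpha$ small. ∎

**Theorem 2.4 (Upper Bound).** *Suppose Assumption 1 holds, $\epsilon,\lambda\in(0,1]$, and $d\le S\le d^{\lfloor k/2\rfloor}$. There is a polynomial-time one-pass learner that uses $O(S\log(d/(\lambda\epsilon)))$ bits and*
$$n=O\Big(\frac1{\lambda^2}\Big(\frac{d^k\log^2d}{S}+\frac d\epsilon\Big)\Big)$$
*samples, and outputs $\widehat{\mathbf w}$ with $\mathcal L(\widehat{\mathbf w})\le O(\mathrm{OPT})+\epsilon$ with probability at least $0.9$.*

*Proof.* Let $\sigma_j$ be the Hermite coefficients of $\sigma$. For unit $\mathbf w,\mathbf w'$,
$$\mathbb E[(\sigma(\mathbf w\cdot\mathbf x)-\sigma(\mathbf w'\cdot\mathbf x))^2]=2\sum_{j\ge1}\sigma_j^2\big(1-(\mathbf w\cdot\mathbf w')^j\big)\le\mathbb E[\sigma'(z)^2]\,\|\mathbf w-\mathbf w'\|^2. \tag{4}$$
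After rescaling $\epsilon$, it suffices to achieve $\|\widehat{\mathbf w}-\mathbf w^*\|^2\lesssim\mathrm{OPT}+\epsilon$. Every unit vector does so unless $\mathrm{OPT},\epsilon\le\delta_0$. We assume both, and decrease the constant $\delta_0$ as needed.

Run Algorithm 1 a constant number of times, so that some run succeeds with probability $0.99$. For each output $\mathbf u$, estimate $\lambda^{-1}\mathbb E_{\mathcal D^\lambda}[T(y)\,\mathrm{he}_k(\mathbf u\cdot\mathbf x)]$ from $O(\lambda^{-2})$ examples. By Lemma 2.2 and Chebyshev's inequality, with probability $0.99$ every estimate is within $|c|/10$ of $c(\mathbf u\cdot\mathbf w^*)^k$. The candidate with the largest absolute estimate then has $|\mathbf u\cdot\mathbf w^*|^k\ge1/2$.

Next, average the vector $\lambda^{-1}T(y)\langle\mathbf H_k(\mathbf x),\mathbf u^{\otimes(k-1)}\rangle$ over $O(d/(\lambda^2\epsilon))$ examples. Each coordinate has variance at most $\lambda^{-2}$ per example. By Lemma 2.2, with probability $0.99$ the average is within $O(\sqrt{\mathrm{OPT}+\epsilon})$ of $c(\mathbf u\cdot\mathbf w^*)^{k-1}\mathbf w^*$. Its normalization $\widehat{\mathbf w}$ is therefore within $O(\sqrt{\mathrm{OPT}+\epsilon})$ of $\pm\mathbf w^*$.

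If $\sigma$ is even, the sign does not matter. Otherwise $\tanh\circ\,\sigma$ is not even, so $c_j(\tanh)\ne0$ for some odd $j$. By Lemma 2.2, an estimate of $\mathbb E_{\mathcal D^\lambda}[\tanh(y)\,\mathrm{he}_j(\widehat{\mathbf w}\cdot\mathbf x)]$ from $O(\lambda^{-2})$ examples identifies the correct sign with probability $0.99$.

The learner stores the sketch seeds, counters, and $O(S)$ real numbers. Keep these numbers in fixed point with $O(\log(d/(\lambda\epsilon)))$ bits each. Overflow has probability at most $0.01$ by Markov's inequality. The accumulated rounding error is at most any desired fixed power of $\lambda\epsilon/d$, so it is absorbed into the sampling errors in (3) and in the three estimates above. ∎

## 3 Lower Bound via Resampling the Radius

Fix $\delta\in(0,1/100]$, and let $d$ be large in terms of $\sigma$ and $\delta$. We write $\bar{\mathbf x}=\sqrt d\,\mathbf x/\|\mathbf x\|$. We first construct the hard instances and bound what one example reveals. We then turn to the states of the learner.

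### 3.1 The Hard Instances and Their Harmonic Coefficients

**Lemma 3.1.** *There are a distribution $p$ on a finite set of labels, functions $\varphi_y:\mathbb R\to(-1,\infty)$, and distributions $\{\mathcal D_{\mathbf w}\}_{\mathbf w\in\mathbb S^{d-1}}$ with Gaussian $\mathbf x$-marginal, such that:*

1. *Under $\mathcal D_{\mathbf w}$, we have $\mathcal L(\mathbf w)\le\delta$.*
2. *Under $\mathcal D_{\mathbf w}^\lambda$, the radius $\|\mathbf x\|$ is independent of $Z=(\bar{\mathbf x},y)$. The law $\mathbb P_{\mathbf w}$ of $Z$ has density $\ell_{\mathbf w}(Z)=1+\lambda\varphi_y(\mathbf w\cdot\bar{\mathbf x})$ relative to $\mathbb P_0=\mathrm{Unif}\otimes p$.*
3. *$|\varphi_y|,|\varphi_y'|,|\varphi_y''|\lesssim1$.*
4. *For uniform $\bar{\mathbf x}$, the coefficients $a_j(y)=\mathbb E[\varphi_y(\mathbf w\cdot\bar{\mathbf x})Q_j(\mathbf w\cdot\bar{\mathbf x})]$ satisfy $a_0(y)=0$, and $a_j(y)^2\lesssim d^{j-k}$ for $1\le j<k$.*

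*Proof.* Choose a finite-valued function $q$ with $\mathbb E[(q(\sigma(z))-\sigma(z))^2]\le\delta/4$, and a constant $\rho<1$. Given $\mathbf x$, draw independent $R\sim\chi_d$ and $g\sim\mathcal N(0,1)$, and set
$$\mathbf x'=R\,\mathbf x/\|\mathbf x\|,\qquad z_1=\mathbf w\cdot\mathbf x',\qquad z_2=\rho z_1+\sqrt{1-\rho^2}\,g,\qquad y=q(\sigma(z_2)).$$
Both $\mathbf w\cdot\mathbf x$ and $z_2$ are standard Gaussian, and $\mathbb E[(\mathbf w\cdot\mathbf x-z_2)^2]\le4(1-\rho)+4/d$. Approximating $\sigma$ in $L^2$ by a Lipschitz function shows that $\mathbb E[(\sigma(\mathbf w\cdot\mathbf x)-\sigma(z_2))^2]\le\delta/4$ when $\rho$ is close to $1$ and $d$ is large. This proves part 1.

Let $p$ be the law of $y$, with values of probability zero discarded. The function $p(y\mid t)=\Pr[y\mid z_1=t]$ is a Gaussian smoothing of an indicator, so it is positive and has two bounded derivatives. Parts 2 and 3, and the identity $a_0(y)=0$, then hold with
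$$\varphi_y(s)=\mathbb E_R\big[p(y\mid Rs/\sqrt d)\big]/p(y)-1 .$$

The remaining estimate is of the kind obtained in [JKMS25], and we give a short proof. For $1\le i<k$ we have $\mathbb E[\mathrm{he}_i(z_1)\mid y]=\rho^i\,\mathbb E[\mathrm{he}_i(z_2)\mid y]=0$. Thus conditioning on $y$ does not change the mean of any polynomial in $z_1$ of degree below $k$.

The variable $V=\|\mathbf x'\|^2-z_1^2\sim\chi^2_{d-1}$ is independent of $(z_1,y)$. With $h(s)=s/\sqrt{1+s^2}$, we have $\mathbf w\cdot\bar{\mathbf x}=\sqrt d\,h(z_1/\sqrt V)$. Hence, for $1\le j<k$,
$$a_j(y)=\mathbb E[G(z_1)\mid y],\qquad G(t)=\mathbb E_V\,Q_j\big(\sqrt d\,h(t/\sqrt V)\big),\qquad\mathbb E[G(z_1)]=0 .$$
The coefficients of $Q_j$ are bounded, and each power of $h$ has bounded derivatives. Therefore $|G^{(k)}|\lesssim d^{j/2}\,\mathbb E[V^{-k/2}]\lesssim d^{(j-k)/2}$. By Taylor's theorem, $G(t)$ is a polynomial of degree below $k$ plus $O(d^{(j-k)/2}|t|^k)$. The polynomial cancels in $\mathbb E[G(z_1)\mid y]-\mathbb E[G(z_1)]$, and $\mathbb E[|z_1|^k\mid y]\lesssim1$. This proves part 4. ∎

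### 3.2 Concentration of Likelihood Ratios

For a probability measure $\nu$ on $\mathbb S^{d-1}$, define
$$F_y(\bar{\mathbf x})=\int\varphi_y(\mathbf w\cdot\bar{\mathbf x})\,d\nu(\mathbf w),\qquad\ell_\nu=\int\ell_{\mathbf w}\,d\nu(\mathbf w)=1+\lambda F_y(\bar{\mathbf x}).$$
Since $a_0(y)=0$, each $F_y$ has mean zero, and $\ell_\pi=1$. We write $\mathbb E_0$ for expectation under $\mathbb P_0$.

**Lemma 3.2.** *If $\|\nu\|_{L^2(\pi)}\le e^B$ with $1\le B\le d$, then $\mathbb E\|\nabla F_y\|^2\lesssim(B/d)^k$ for every $y$.*

*Proof.* By Fact 1.5,
$$\mathbb E\|\nabla F_y\|^2=\sum_{j\ge1}\mu_j\,a_j(y)^2\,b_j,\qquad b_j=\frac{\|\nu_j\|_2^2}{N_j}=\iint P_j(\mathbf w\cdot\mathbf w')\,d\nu\,d\nu .$$
For $j<2k$, Fact 1.3 gives $\|\nu_j\|_2^2=\int\nu_j\,d\nu\lesssim B^{j/2}\|\nu_j\|_2$, so $b_j\lesssim(B/d)^j$.

For $j\ge2k$, the complex number in Fact 1.5 has modulus at most $1$, so
$$|P_j(t)|\le\mathbb E[(t^2+v_1^2)^k]\lesssim t^{2k}+d^{-k}.$$
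Applying Fact 1.3 to $(\mathbf w\cdot\mathbf w')^{2k}$ gives $b_j\lesssim(B/d)^k$, uniformly in $j$.

By Lemma 3.1(4), each term with $j<k$ is $O(d^{j-k}(B/d)^j)=O((B/d)^k)$. The other terms sum to $O((B/d)^k)$, because $\sum_j\mu_ja_j(y)^2=\mathbb E\|\nabla\varphi_y(\mathbf w\cdot\bar{\mathbf x})\|^2\lesssim1$. ∎

We pass from this bound to high moments by a second-order concentration argument, as in [BCG17].

**Lemma 3.3 (Moments of the Likelihood Ratio).** *There is a constant $c_0>0$ with the following property. Let $\nu$ be as in Lemma 3.2, and suppose that $\int\mathbf w\mathbf w^\top d\nu\preceq(K/d)\mathbf I$ with $K\ge1$. If $0<\lambda r\le c_0d/K$, then*
$$\log\mathbb E_0[\ell_\nu^{\,r}]\lesssim\lambda^2r^2(B/d)^k .$$
*The second-moment hypothesis always holds with some $K\lesssim B$.*

*Proof.* The last sentence follows from Fact 1.3. Fix $y$. As a function on $\mathbb R^d$, $F_y$ has gradient of norm $O(\sqrt{K/d})$ and Hessian of operator norm $O(K/d)$. The tangent projection $\mathbf I-\bar{\mathbf x}\bar{\mathbf x}^\top/d$ is $(2/\sqrt d)$-Lipschitz on the sphere. Hence $f=\|\nabla F_y\|$ is $L$-Lipschitz with $L\lesssim K/d$.

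Let $0<a\le1/(16L^2)$. Fact 1.4 applied to $af^2$, followed by Jensen's inequality, gives
$$\mathbb E\,e^{af^2}\le e^{a\mathbb Ef^2}\,\mathbb E\,e^{8a^2L^2f^2}\le e^{a\mathbb Ef^2}\big(\mathbb E\,e^{af^2}\big)^{1/2}.$$
So $\mathbb E\,e^{af^2}\le e^{2a\mathbb Ef^2}$. For small $c_0$ we may take $a=2\lambda^2r^2$. A second use of Fact 1.4 yields
$$\mathbb E(1+\lambda F_y)^r\le\mathbb E\,e^{\lambda rF_y}\le\mathbb E\,e^{2\lambda^2r^2f^2}\le e^{4\lambda^2r^2\,\mathbb Ef^2}.$$
Apply Lemma 3.2 and average over $y$. ∎

### 3.3 Two States Do Not Reveal a Direction

Consider a deterministic learner with states $M_0,\dots,M_n\in\{0,1\}^S$. The state $M_0$ is fixed, and $M_t$ is an arbitrary measurable function of $(t,M_{t-1},Z_t)$. We keep the symbols $\mathbb P_{\mathbf w}$ and $\mathbb P_0$ for the laws of the whole run, and write $\mathbb P$ for the joint law when $\mathbf w\sim\pi$. For $s\le t$, define
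$$\Lambda_{s,t}=\frac{\mathbb P_{\mathbf w}(M_t\mid M_s)}{\mathbb P_0(M_t\mid M_s)},$$
which is a function of $(\mathbf w,M_s,M_t)$. Given a threshold $B$, call the interval $[s,t]$ *heavy* if $\Lambda_{s,t}>e^B$, and *light* otherwise.

**Lemma 3.4.** *There is a constant $c_1\in(0,1/16]$ with the following property. Suppose that $16\le B\le c_1d$ and $n\lambda^2(B/d)^{k-1}\le1$. Fix $i\le t\le n$. Let $G$ be the event that $[0,j]$ is light for all $j\le i$ and $[i,j]$ is light for all $i\le j\le t$. Then, for every unit vector $\mathbf u=\mathbf u(M_i,M_t)$ and every $a\ge0$,*
$$\mathbb P\big[G\text{ and }\sqrt d\,|\mathbf u\cdot\mathbf w|\ge a\big]\lesssim e^{-a/2}.$$

*Proof.* Let $X_j=M_j$ for $j\le i$, and $X_j=(M_i,M_j)$ for $j>i$. Let $G_j$ consist of those conditions in $G$ whose interval ends by time $j$. For each value of $X_j$, define the truncated likelihood ratio
$$f_j(\mathbf w)=\mathbb P_{\mathbf w}(G_j,X_j)/\mathbb P_0(X_j).$$
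Without truncation, this ratio would be $\Lambda_{0,j}$ or $\Lambda_{0,i}\Lambda_{i,j}$. These factors are determined by $(\mathbf w,X_j)$, and $G_j$ bounds each of them by $e^B$. Also, $X_j$ is a function of $(X_{j-1},Z_j)$. Therefore
$$f_0=1,\qquad0\le f_j\le e^{2B},\qquad f_j(\mathbf w)\le\mathbb E_0\big[f_{j-1}(\mathbf w)\,\ell_{\mathbf w}(Z_j)\mid X_j\big]. \tag{5}$$

*The tests.* For $\boldsymbol\theta\sim\pi$, let $\zeta(v)=\log\mathbb E\,e^{\sqrt v\,\theta_1}$. The product formula for Bessel functions gives $e^{\zeta(v)}=\prod_m(1+v/\omega_m^2)$, where the $\omega_m$ are the positive zeros of $J_{d/2-1}$. Comparing with the series $1+\frac v{2d}+\frac{v^2}{8d(d+2)}+\cdots$ gives $\sum_m\omega_m^{-2}=\frac1{2d}$ and $\sum_m\omega_m^{-4}=\frac1{2d^2(d+2)}$. Hence, on $[0,\infty)$,
$$\zeta(0)=0,\qquad\zeta'(0)=\frac1{2d},\qquad-\frac1{2d^3}\le\zeta''\le0 . \tag{6}$$
Set $\beta=\sqrt{Bd}$ and $\psi_{\boldsymbol\theta}(\mathbf w)=\exp(\beta\,\boldsymbol\theta\cdot\mathbf w-\zeta(\beta^2))$. Then $\int\psi_{\boldsymbol\theta}\,d\pi=1$ and $\|\psi_{\boldsymbol\theta}\|_2\le e^B$.

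*The potential.* Let $r=c_2d/B$ for a small constant $c_2$, and choose $c_1\le c_2/2$, so that $r\ge2$. Define
$$\Phi(f)=\mathbb E_{\boldsymbol\theta}\Big[\Big(1+\int f\,\psi_{\boldsymbol\theta}\,d\pi\Big)^r\Big].$$
This functional is convex and increasing in $f\ge0$. By (5),
$$\mathbb E_0\,\Phi(f_j)\le\mathbb E_0\,\Phi\big(\mathbf w\mapsto f_{j-1}(\mathbf w)\ell_{\mathbf w}(Z_j)\big).$$
Fix $\boldsymbol\theta$ and $X_{j-1}$, and let $\nu$ be the probability measure proportional to $1+f_{j-1}\psi_{\boldsymbol\theta}$. Since $\ell_\pi=1$,
$$1+\int f_{j-1}\,\ell_{\mathbf w}(Z_j)\,\psi_{\boldsymbol\theta}\,d\pi=\Big(1+\int f_{j-1}\psi_{\boldsymbol\theta}\,d\pi\Big)\,\ell_\nu(Z_j).$$
Moreover $\|\nu\|_2\le1+e^{3B}\le e^{4B}$. For small $c_2$, Lemma 3.3 applies with $K\lesssim B$. Thus each step multiplies $\mathbb E_0\Phi$ by at most $\exp(O(\lambda^2r^2(B/d)^k))$. As $\Phi(f_0)=2^r$, we obtain
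$$\mathbb E_0\big[\Phi(f_t)^{1/r}\big]\le2\exp\big(O(n\lambda^2r(B/d)^k)\big)\lesssim1 . \tag{7}$$

*From the potential to a tail bound.* Set $\gamma=d/\sqrt B$ and $h(\boldsymbol\theta)=\exp(\gamma\,\mathbf u\cdot\boldsymbol\theta-\zeta(\gamma^2))$. Note that $\beta\gamma=d^{3/2}$ and $\beta+\gamma\le d/2$. By (6), $\zeta'\ge1/(4d)$ on $[0,d^2/2]$, and
$$\zeta(\beta^2+\gamma^2)-\zeta(\beta^2)-\zeta(\gamma^2)\ge-\frac{\beta^2\gamma^2}{2d^3}=-\frac12 .$$
So whenever $\sqrt d\,\mathbf u\cdot\mathbf w\ge a$,
$$\mathbb E_{\boldsymbol\theta}[h(\boldsymbol\theta)\psi_{\boldsymbol\theta}(\mathbf w)]=\exp\Big(\zeta\big(\|\beta\mathbf w+\gamma\mathbf u\|^2\big)-\zeta(\beta^2)-\zeta(\gamma^2)\Big)\ge e^{(a-1)/2}.$$
Let $r'=r/(r-1)$. By concavity of $\zeta$,
$$\log\|h\|_{r'}=\frac{\zeta(r'^2\gamma^2)}{r'}-\zeta(\gamma^2)\le(r'-1)\,\zeta(\gamma^2)\le\frac{d}{2B(r-1)}\lesssim1 .$$
Hölder's inequality in $\boldsymbol\theta$ now gives
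$$e^{(a-1)/2}\int f_t\,\mathbf 1\{\sqrt d\,\mathbf u\cdot\mathbf w\ge a\}\,d\pi\le\mathbb E_{\boldsymbol\theta}\Big[h\int f_t\psi_{\boldsymbol\theta}\,d\pi\Big]\lesssim\Phi(f_t)^{1/r}.$$
The $\mathbb P_0$-expectation of the integral on the left is $\mathbb P[G,\ \sqrt d\,\mathbf u\cdot\mathbf w\ge a]$. Apply (7), for $\mathbf u$ and for $-\mathbf u$. ∎

### 3.4 Growth of the Likelihood Ratio

The next lemma is the only place where the memory bound is used. It holds after conditioning on an arbitrary event. Charging each example with the information that a later state retains about it is in the spirit of [BGW20].

**Lemma 3.5.** *Let $A$ be an event with $\mathbb P(A)\ge e^{-\kappa}$, and let $\mathbb Q=\mathbb P(\cdot\mid A)$. Fix $s<t$, and let $\nu^{(i)}$ be the law of $\mathbf w$ given $(M_i,M_t)$ under $\mathbb Q$. For every $r>0$,*
$$\mathbb E_{\mathbb Q}\log\Lambda_{s,t}\le\kappa+\frac{S+\kappa}r+\sum_{i=s}^{t-1}\mathbb E_{\mathbb Q}\Big[\frac1r\log\mathbb E_{Z\sim\mathbb P_0}\big[\ell_{\nu^{(i)}}(Z)^{r+1}\big]\Big].$$

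*Proof.* For fixed $d$, the densities $\ell_{\mathbf w}$ are bounded above and away from zero, so all the quantities below are finite. Let $W_i=(M_i,M_t)$, and define
$$J_i=\mathbb E_{\mathbb Q}\,\mathrm{KL}\big(\mathbb Q(Z_{i+1}\mid\mathbf w,W_i)\,\big\|\,\mathbb P_{\mathbf w}\big),$$
$$e_i=\mathbb E_{\mathbb Q}\,\mathrm{KL}\big(\mathbb Q(Z_{i+1}\mid\mathbf w,W_i)\,\big\|\,\mathbb P(Z_{i+1}\mid\mathbf w,W_i)\big).$$
Under $\mathbb P$, the law of $Z_{i+1}$ given $(\mathbf w,M_t,Z_{\le i})$ depends on $Z_{\le i}$ only through $M_i$. By convexity of KL, conditioning on $Z_{\le i}$ as well can only increase $e_i$ and $J_i$. The chain rule then gives
$$\sum_ie_i\le\mathrm{KL}(\mathbb Q\|\mathbb P)\le\kappa,\qquad\sum_iJ_i\le\mathrm{KL}(\mathbb Q\|\mathbb P)+I_{\mathbb Q}(M_t;Z_{\le n}\mid\mathbf w)\le\kappa+S . \tag{8}$$

Put
$$\alpha_i=\frac{\mathbb P_{\mathbf w}(M_t\mid M_{i+1})}{\mathbb P_{\mathbf w}(M_t\mid M_i)},\qquad\alpha_i^0=\frac{\mathbb P_0(M_t\mid M_{i+1})}{\mathbb P_0(M_t\mid M_i)} .$$
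Telescoping gives $\log\Lambda_{s,t}=\sum_{i=s}^{t-1}(\log\alpha_i^0-\log\alpha_i)$. By Bayes' rule, $\alpha_i$ is the density of $\mathbb P(Z_{i+1}\mid\mathbf w,W_i)$ relative to $\mathbb P_{\mathbf w}$. Hence
$$\mathbb E_{\mathbb Q}\log\alpha_i=J_i-e_i . \tag{9}$$

Let $\mathbb P^{(i)}=\int\mathbb P_{\mathbf w}\,d\nu^{(i)}$, which has density $\ell_{\nu^{(i)}}$ relative to $\mathbb P_0$. Joint convexity of KL gives
$$\mathbb E_{\mathbb Q}\,\mathrm{KL}\big(\mathbb Q(Z_{i+1}\mid W_i)\,\big\|\,\mathbb P^{(i)}\big)\le J_i . \tag{10}$$
For fixed $W_i$, the ratio $\alpha_i^0$ is a probability density in $Z_{i+1}$ relative to $\mathbb P_0$. By Gibbs' inequality and (10),
$$\mathbb E_{\mathbb Q}\log\alpha_i^0\le\mathbb E_{\mathbb Q}\,\mathrm{KL}\big(\mathbb Q(Z_{i+1}\mid W_i)\,\big\|\,\mathbb P_0\big)\le J_i+\mathbb E_{\mathbb Q}\log\ell_{\nu^{(i)}}(Z_{i+1}).$$
When we subtract (9), the terms $J_i$ cancel. Using (8),
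$$\mathbb E_{\mathbb Q}\log\Lambda_{s,t}\le\kappa+\sum_{i=s}^{t-1}\mathbb E_{\mathbb Q}\log\ell_{\nu^{(i)}}(Z_{i+1}).$$
Finally, the Donsker–Varadhan inequality with reference measure $\mathbb P^{(i)}$, together with (10), gives
$$r\,\mathbb E_{\mathbb Q}\log\ell_{\nu^{(i)}}(Z_{i+1})\le J_i+\mathbb E_{\mathbb Q}\log\mathbb E_{Z\sim\mathbb P_0}\big[\ell_{\nu^{(i)}}(Z)^{r+1}\big].$$
Sum over $i$ and apply (8). ∎

We now combine the two lemmas.

**Proposition 3.6 (No Heavy Interval).** *There are constants $C_3,c_3>0$ with the following property. Let $S\ge d$, $\lambda\ge d^{-k}$, and $B=C_3(1+\lambda S/d)\log^2d$. If $B\le c_1d$ and*
$$n\le\frac{c_3\,d^k}{\lambda^2S\,B^{k-2}\log^2d}, \tag{11}$$
*then some interval is heavy with $\mathbb P$-probability at most $1/10$.*

*Proof.* We choose $C_3$ large and then $c_3\le1/(2C_3)$ small. By (11),
$$n\lambda^2(B/d)^{k-1}\le\frac{c_3\,dB}{S\log^2d}\le2c_3C_3\le1,$$
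so Lemma 3.4 applies. Also $n\le d^{3k}$.

If a heavy interval exists, select the one with the smallest right endpoint, breaking ties by the largest left endpoint. Suppose that the proposition fails. Then for some $s<t$, the event $A$ that $[s,t]$ is selected has probability at least $e^{-\kappa}$, where $\kappa=\log(10n^2)\lesssim\log d$. Define $\mathbb Q$ and $\nu^{(i)}$ as in Lemma 3.5.

Fix $i$ with $s<i<t$. By the selection rule, $A$ is contained in the event $G$ of Lemma 3.4. We verify the two hypotheses of Lemma 3.3 for $\nu^{(i)}$.

*Density.* By (5), for each value $v$ of $W_i=(M_i,M_t)$,
$$\mathbb Q(d\mathbf w,\,W_i=v)\le e^{\kappa+2B}\,\mathbb P_0(W_i=v)\,\pi(d\mathbf w).$$
The values with $\mathbb Q(W_i=v)<\mathbb P_0(W_i=v)/n$ have total $\mathbb Q$-probability at most $1/n$. For every other value, $\nu^{(i)}$ has density at most $ne^{\kappa+2B}\le e^{3B}$.

*Second moment.* Let $\mathbf u$ be a top eigenvector of $\int\mathbf w\mathbf w^\top d\nu^{(i)}$. It is a function of $W_i$, and for every $a\ge0$,
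$$d\int(\mathbf u\cdot\mathbf w)^2\,d\nu^{(i)}\le a^2+d\cdot\nu^{(i)}\big(\sqrt d\,|\mathbf u\cdot\mathbf w|\ge a\big).$$
By Lemma 3.4, the last term has $\mathbb Q$-expectation $O(d\,e^{\kappa-a/2})$. This is at most $1/n$ for some $a\lesssim\log d$. So, except with $\mathbb Q$-probability $1/n$, the second-moment hypothesis holds with $K=a^2+1\lesssim\log^2d$. The constant here does not depend on $C_3$.

Take $r=4S/B\ge1$. For large $C_3$, we have $\lambda(r+1)\le8\lambda S/B\le c_0d/K$. When both hypotheses hold, Lemma 3.3 gives
$$\frac1r\log\mathbb E_0\big[\ell_{\nu^{(i)}}^{\,r+1}\big]\lesssim\lambda^2r(B/d)^k .$$
In all cases this quantity is at most $\log\sup\ell_{\nu^{(i)}}\lesssim1$. We use the latter bound for $i=s$ and on the exceptional events, which together contribute $O(1)$ to the sum in Lemma 3.5.

Since $[s,t]$ is heavy on $A$, Lemma 3.5 and (11) yield
$$B<2\kappa+\frac B4+O(1)+O\Big(n\lambda^2\,\frac SB\Big(\frac Bd\Big)^k\Big)\le O(\log d)+\frac B4+O(c_3B).$$
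This is a contradiction when $C_3$ is large and $c_3$ is small. ∎

### 3.5 Proof of Main Theorem

**Theorem 3.7 (Lower Bound).** *Suppose Assumption 1 holds, and fix $\delta\in(0,1/100]$. There is $c'>0$ such that the following holds for all large $d$, all $\lambda\in[d^{-k},1]$, and all $S$ with $d\le S\le c'd^2/(\lambda\log^2d)$. Consider a randomized one-pass learner with $S$ bits of memory that reads $n$ examples from $\mathcal D^\lambda$. Suppose that, for every $\mathcal D$ with $\mathrm{OPT}\le\delta$, it outputs with probability at least $2/3$ a function $f$ with $\mathbb E_{\mathcal D}[(f(\mathbf x)-y)^2]\le1/10$. Then*
$$n\ge\frac{c'\,d^k}{\lambda^2S\,(1+\lambda S/d)^{k-2}\log^{2k-2}d}.$$

*Proof.* Run the learner on $\mathcal D_{\mathbf w}^\lambda$ with $\mathbf w\sim\pi$. Its random bits and the radii $\|\mathbf x_t\|$ are independent of $(\mathbf w,Z_1,\dots,Z_n)$. Fix them so that the success probability is still at least $2/3$. We obtain a deterministic learner as in Section 3.3, whose output $f$ is determined by $M_n$.

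Success and Lemma 3.1(1) imply $\|f-\sigma(\mathbf w\cdot\mathbf x)\|_{L^2}\le\sqrt{1/10}+\sqrt\delta<1/2$. Let $\mathcal W(M_n)$ be the set of unit vectors $\mathbf w$ with this property. The identity in (4) shows that two SIMs with $|\mathbf w\cdot\mathbf w'|\le1/2$ are at $L^2$ distance at least $1$. So any two elements of $\mathcal W(M_n)$ satisfy $|\mathbf w\cdot\mathbf w'|>1/2$, and hence $\pi(\mathcal W(M_n))\le2e^{-d/8}$.

Suppose that $n$ is below the stated bound. For small $c'$, the hypotheses of Proposition 3.6 hold. Since $B\le d/16$,
$$\mathbb P[\mathbf w\in\mathcal W(M_n)]\le\frac1{10}+\mathbb P\big[\Lambda_{0,n}\le e^B,\ \mathbf w\in\mathcal W(M_n)\big]\le\frac1{10}+2e^{B-d/8}<\frac23 .$$
This contradicts the assumed success probability. ∎

Theorem 1.2 follows from Theorems 2.4 and 3.7. For the lower bound, take $\epsilon\le1/20$ and $\delta=\min\{1/100,\,1/(20C)\}$, so that $C\,\mathrm{OPT}+\epsilon\le1/10$.

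## References

[AH12] K. Atkinson and W. Han. *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction.* Springer, 2012.

[AMS99] N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *J. Comput. Syst. Sci.*, 1999.

[BCG17] S. Bobkov, G. Chistyakov, and F. Götze. Second-order concentration on the sphere. *Commun. Contemp. Math.*, 2017.

[BG99] S. Bobkov and F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.*, 1999.

[BGJ21] G. Ben Arous, R. Gheissari, and A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*, 2021.

[BGW20] M. Braverman, S. Garg, and D. Woodruff. The coin problem with applications to data streams. *FOCS*, 2020.

[DH24] R. Dudeja and D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. *Ann. Statist.*, 2024. arXiv:2204.07526.

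[DNGL23] A. Damian, E. Nichani, R. Ge, and J. D. Lee. Smoothing the landscape boosts the signal for SGD: Optimal sample complexity for learning single index models. *NeurIPS*, 2023.

[DPLB24] A. Damian, L. Pillaud-Vivien, J. D. Lee, and J. Bruna. Computational-statistical gaps in Gaussian single-index models. *COLT*, 2024.

[GRT18] S. Garg, R. Raz, and A. Tal. Extractor-based time-space lower bounds for learning. *STOC*, 2018.

[Hau92] D. Haussler. Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Inform. Comput.*, 1992.

[HP14] M. Hardt and E. Price. The noisy power method: A meta algorithm with applications. *NeurIPS*, 2014.

[JKMS25] N. Joshi, H. Koubbi, T. Misiakiewicz, and N. Srebro. Learning single-index models via harmonic decomposition. *NeurIPS*, 2025. arXiv:2506.09887.

[KSS94] M. Kearns, R. Schapire, and L. Sellie. Toward efficient agnostic learning. *Mach. Learn.*, 1994.

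[MCJ13] I. Mitliagkas, C. Caramanis, and P. Jain. Memory limited, streaming PCA. *NeurIPS*, 2013.

[MST27] Memory-sample tradeoffs in high-dimensional statistics. Preprint, arXiv:2612.42591.

[MW82] C. Mueller and F. Weissler. Hypercontractivity for the heat semigroup for ultraspherical polynomials and on the $n$-sphere. *J. Funct. Anal.*, 1982.

[Raz17] R. Raz. A time-space lower bound for a large class of learning problems. *FOCS*, 2017.

[RM14] E. Richard and A. Montanari. A statistical model for tensor PCA. *NeurIPS*, 2014.

[WZDD24] P. Wang, N. Zarifis, I. Diakonikolas, and J. Diakonikolas. Sample and computationally efficient robust learning of Gaussian single-index models. *NeurIPS*, 2024.

## Appendix

**Organization.** Appendix A discusses the scope of the lower bound. Appendix B compares the results with the closest earlier work.

### A Remarks on the Assumptions

**Size of the perturbation.** The quantization and Gaussian smoothing in Lemma 3.1 serve only to make the likelihood smooth. After these two steps, the label still depends on $\mathbf x$ only through $\mathbf w\cdot\mathbf x$. The sole departure from a noisy SIM is the resampling of the radius. Since $p(y\mid\cdot)$ is Lipschitz and $\mathbb E|\mathbf w\cdot\mathbf x-z_1|\lesssim d^{-1/2}$, this changes the law of an example by only $O(d^{-1/2})$ in total variation.

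**Normalized inputs.** Parts 2–4 of Lemma 3.1 use three properties of the channel: it has finitely many labels, $p(y\mid\cdot)$ is positive with two bounded derivatives, and $\mathbb E[\mathrm{he}_j(z)\mid y]=0$ for $1\le j<k$. For any such channel, $\mathbb P_{\mathbf w}$ with $\lambda=1$ is exactly the law of $(\bar{\mathbf x},y)$ in the uncorrupted Gaussian model. The proof therefore also shows that a one-pass learner with $\tilde O(d)$ bits that sees only normalized inputs needs $\tilde\Omega(d^{k-1})$ samples to reach $|\widehat{\mathbf w}\cdot\mathbf w|>1/2$.

**Limits of the result.** For $\lambda=1$, an unconditional bound of this kind must stop near $S=d^2$, where a learner with unlimited time can store $\tilde O(d)$ examples and search exhaustively. We do not treat multiple passes, and we do not claim that the dependence on $\epsilon$ in Theorem 2.4 is optimal.

### B Comparison with Prior Work

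#### B.1 Comparison with Prior Memory Lower Bounds

Dudeja and Hsu [DH24] bound the product of samples, passes and memory below by about $d^{\lceil(k+1)/2\rceil}$. Their bound covers symmetric tensor PCA and, at vanishing signal-to-noise ratio, non-Gaussian component analysis and some generalized linear models. For one pass and linear memory it gives at most $d^{k/2}$ samples. They also prove a bound of order $d^k$ for two problems with $k$ unrelated hidden vectors, namely asymmetric tensor PCA and $k$-view canonical correlation analysis, the latter at vanishing signal-to-noise ratio. Theorem 3.7 reaches the product $d^k$ with one hidden vector, and at nearly linear memory it does so with almost noiseless labels. Their bounds, unlike ours, allow several passes.

The preprint [MST27] extends [Raz17, GRT18] to smoothed non-Gaussian component analysis. With $2m-1$ matching moments it proves $S=\Omega(d^2/n^{2/m})$, which for $k=2m$ means $n=\Omega((d^2/S)^{k/4})$. For agnostic SIMs we obtain the exponent $k-1$ in place of $k/4$. By Theorem 2.4, this exponent cannot be increased.

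#### B.2 Comparison with [JKMS25]

That work explains smoothing and partial traces through low-degree spherical harmonics, and shows that both rely on $\|\mathbf x\|$. For statistical query algorithms that ignore $\|\mathbf x\|$, it proves that $q$ queries of tolerance $\tau$ require $q/\tau^2\gtrsim d^k$. The authors read this heuristically as a running-time bound matched by online SGD. Our hard instance rests on their observation. The remark on normalized inputs in Appendix A gives an unconditional counterpart of their bound, valid for all one-pass algorithms with nearly linear memory.

#### B.3 Comparison with [WZDD24]

The Frobenius-norm bound in Lemma 2.2 and the use of two-step unfolding under agnostic noise come from [WZDD24]. The label transformation follows [DPLB24]. Theorem 2.4 adds the sketch, which gives a one-pass algorithm for every memory size from $d$ to $d^{\lfloor k/2\rfloor}$. The examples in [WZDD24] show that two particular methods fail under label noise. Theorem 3.7 shows that every one-pass method with nearly linear memory fails until it has seen $\tilde\Omega(d^{k-1})$ examples.
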